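# Exact Representor Theory Without Weights: the Tangent Kernel Determines a Neural Network from $\sqrt{2P}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact representor theory of Shilton, Gupta, Rana and Venkatesh expands a gradient step as a series. The neural tangent kernel (NTK) gives the first-order part, and the rest is written in terms of the weights. We ask whether the rest contains any information that the first-order part lacks. For GELU networks with $P$ parameters and $N$ generic training inputs, the answer changes at $N=\sqrt{2P}$. If $N\ge\sqrt{2P}+5$, the outputs and NTK Gram matrix on the training set determine a generic network up to symmetry. They therefore fix every higher-order term, the evolution of the kernel, and all later predictions, for steps of any size. If $2\le N\le\sqrt{2P}-\frac32$, they do not determine the training outputs even one step ahead. Our theorems cover networks on directed acyclic graphs. The threshold is sharp in the form just stated for wide one-hidden-layer networks, and for feedforward and residual networks with at least three hidden layers.

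## 1 Introduction

The NTK [1] describes a gradient step to first order. This description is accurate for sufficiently wide networks [2]. At finite width the kernel itself moves, and its motion is governed by further kernels [3, 4].

Shilton et al. [5, Theorem 8] give an exact account of a single step in terms of their local-extrinsic neural kernel (LeNK). It goes beyond the NTK by including interactions among several training vectors, and by *kernel warping*, the dependence of the kernel on the step being taken. Both effects are expressed through the weights.

The size of such corrections has been studied extensively. We ask instead whether they are new information. **Can two networks agree to first order on the training set and still train differently?** If they cannot, the weights can be eliminated from the exact representor theory. We answer this question with three results:

1. **Local determination:** with about $\sqrt{2P}$ inputs, the NTK Gram matrix has Jacobian rank $P-1$. It detects every parameter except the output bias.
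2. **Global determination:** with two more inputs, the outputs and Gram matrix identify a generic network among all networks of its architecture. Gradient descent is then an exact recursion on these data alone.
3. **A matching converse:** with a few inputs fewer, a generic network lies on a curve of networks that agree to first order and disagree after one step.

For scale, $50{,}000$ inputs suffice for the example architectures of section 2 with up to $1.2\times10^9$ parameters. Outputs alone would require $N\ge P$.

### 1.1 Notation

$\Phi$ and $\varphi$ are the standard Gaussian distribution function and density, and $[a]_+=\max\{a,0\}$. Gradients are taken in the parameters. A direction in parameter space is $\delta$, with components $\delta W_{qp},\delta b_p,\delta v_p$. Multilinear forms take their arguments in square brackets. "Almost every" (a.e.) refers to Lebesgue measure, so it covers any joint distribution of inputs and parameters with a density. We use freely that a nonzero real-analytic function on a connected open set is nonzero a.e.

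**Indexing:** $i,j,k$ index samples, and $p,q,r$ index neurons. An antecedent $q$ may also be an input coordinate.

## 2 Setting and Assumptions

Number the hidden neurons $p=1,\dots,M$ in topological order. Neuron $p$ has a nonempty set $\mathbb A_p$ of antecedents, which are input coordinates or earlier neurons. The output reads a set $\mathbb O$ of neurons. For $x\in\mathbb R^n$, put $y_q=x_q$ on input coordinates, and
$$
u_p=\sum_{q\in\mathbb A_p}W_{qp}y_q+\gamma b_p+\sum_{q<p}c_{qp}u_q,\qquad y_p=\tau(u_p),\qquad
f(x;\Theta)=\sum_{p\in\mathbb O}v_py_p+\gamma b_0. \tag{1}
$$
The trained parameters are $\Theta=(W,b,v,b_0)\in\mathbb R^P$. The bias scale $\gamma>0$ and the skip weights $c_{qp}$ are fixed. Weights on absent edges are read as zero. We assume:

1. **GELU activations:** $\tau(u)=u\Phi(u)$.
2. **No idle neurons:** every neuron belongs to $\mathbb O$ or to some $\mathbb A_r$.
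3. **Separate skip channels:** from no neuron can two different members of $\mathbb O$ be reached along edges with $c_{qp}\ne0$, counting paths of length zero.

Assumption 3 holds automatically when $c=0$.

Write $d_p=|\mathbb A_p|$, $d=\max_pd_p$, $P_W=\sum_pd_p$ and $h=|\mathbb O|$, so that $P=P_W+M+h+1$. Define
$$
N_\star=\max\Big\{\sqrt{2P},\ d+\sqrt{d^2+2(M+h)}\Big\}. \tag{2}
$$
Then $N_\star=\sqrt{2P}$ exactly when $P_W+1\ge d\sqrt{2P}$, that is, when no neuron holds too large a share of the weights. Two standard families satisfy this condition:

1. **Wide shallow networks:** one fully connected hidden layer of width $H\ge2n+5$. Here $P_W/d=H$ and $H^2\ge2H(n+2)+2=2P$.
2. **Deep feedforward networks and ResNets:** $D\ge3$ fully connected hidden layers of width $H\ge n\ge4$, with or without identity skips between layers. Here $P_W/d=m$, where $m=(D-1)H+n$. Since $m^2-2Hm\ge4m\ge2(D+1)H+2$, we have $m^2\ge2P$.

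Let $J(x;\Theta)=\nabla f(x;\Theta)$, so that the NTK is $K(x,x';\Theta)=\langle J(x;\Theta),J(x';\Theta)\rangle$. The *first-order state* on training inputs $X=(x_1,\dots,x_N)$ is
$$
\mathcal S_X(\Theta)=\Big([f(x_i;\Theta)]_i,\ [K(x_i,x_j;\Theta)]_{i\le j}\Big)\in\mathbb R^{N(N+3)/2}.
$$

An unregularized gradient step is $\Theta^+(\alpha)=\Theta-\sum_j\alpha_jJ_j$. Here $J_j=J(x_j;\Theta)$, and $\alpha_j$ is the learning rate times the loss derivative at sample $j$. The step changes the network by
$$
\Delta f(x;\alpha)=-\sum_jK(x,x_j;\Theta)\alpha_j+\sum_{l\ge2}\frac{(-1)^l}{l!}\sum_{j_1,\dots,j_l}\nabla^lf(x;\Theta)[J_{j_1},\dots,J_{j_l}]\,\alpha_{j_1}\cdots\alpha_{j_l}. \tag{3}
$$
The series converges for every $\alpha$ because $\tau$ is entire. This is the quantity that [5] expands over trees. We work with (3) directly and use no theorem of [5].

### 2.1 Related Work - Kernel Dynamics and Identifiability

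The neural tangent hierarchy [3] describes the NTK by an infinite chain of equations, whose truncations are approximations. Path kernels [6] and the models of [5, 7] are exact, but refer to the weights.

Under genericity conditions, a tanh network is determined by its function on the whole input space [8, 9]. A shallow ReLU network in general position is determined by its function and NTK, again on the whole input space [10, Proposition C.5.1].

For finite data, Sontag [11] showed that $2P+1$ generic experiments separate all distinguishable members of an analytic family. Grohs and Trödler [12] obtain full rank and stability for deep tanh networks from $2P+1$ point evaluations. Rank tests for ReLU networks appear in [13]. The reconstruction in [14] uses the hidden activations at a set of probes, and our state does not include these.

Applied to kernel evaluations, Sontag's theorem uses a fresh pair of inputs for each experiment, and hence order $P$ inputs. We reduce this to order $\sqrt P$, with the sharp constant, for a generic target network.

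The difficulty is that the entries of a Gram matrix share their inputs, so counting them proves nothing. With linear activations the Gram matrix depends on at most $(n+1)(n+2)/2$ numbers, however large $N$ is. The Gram matrix of a last hidden layer of width $H$ depends on at most $NH$ numbers.

Our proofs adapt three classical ideas. Lemma 1 follows the differential algebra of Ostrowski, Kolchin and Risch [15]. We degenerate one sample at a time, as in Hirschowitz's méthode d'Horace [16]. Passing from local to global uniqueness with spare points has a precedent in graph rigidity [17].

## 3 Polynomial Representation of Neural Activations

Every derivative of $\tau$ is a polynomial in $u$, $\Phi(u)$ and $\varphi(u)$. We will treat the last two as free variables.

A *formal sample* is any $s=(x,a,e)\in\mathbb R^n\times\mathbb R^M\times\mathbb R^M$. Its pre-activations are computed by (1), with $\tau(u_p),\tau'(u_p),\tau''(u_p)$ replaced by
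$$
y_p=a_pu_p,\qquad y_p'=a_p+e_pu_p,\qquad y_p''=(2-u_p^2)e_p. \tag{4}
$$
The sample is *true* if $a_p=\Phi(u_p)$ and $e_p=\varphi(u_p)$ for all $p$.

The forward and backward passes are
$$
u_p[\delta]=\sum_{q\in\mathbb A_p}\delta W_{qp}y_q+\gamma\,\delta b_p+\sum_{q<p}(W_{qp}y'_q+c_{qp})\,u_q[\delta],
$$
$$
\beta_p=v_p+\sum_{r>p}W_{pr}g_r,\qquad g_p=y_p'\beta_p+\sum_{r>p}c_{pr}g_r .
$$
The formal gradient $J$ has the two equivalent expressions
$$
\begin{aligned}
\langle J,\delta\rangle&=\sum_{p\in\mathbb O}\big(v_py'_pu_p[\delta]+\delta v_py_p\big)+\gamma\,\delta b_0\\
&=\sum_pg_p\Big(\sum_{q\in\mathbb A_p}\delta W_{qp}y_q+\gamma\,\delta b_p\Big)+\Big(\sum_{p\in\mathbb O}\delta v_py_p+\gamma\,\delta b_0\Big).
\end{aligned}\tag{5}
$$
With $B_p[\delta]=\delta v_p+\sum_{r>p}\delta W_{pr}g_r$, the formal Hessian is
$$
Q[\delta,w]=\sum_p\beta_py''_p\,u_p[\delta]\,u_p[w]+\sum_py'_p\big(u_p[\delta]B_p[w]+u_p[w]B_p[\delta]\big). \tag{6}
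$$
These are polynomials in $(\Theta,s)$. At true samples they equal $\nabla f$ and $\nabla^2f$, by the chain rule.

The following lemmas justify the use of formal samples. They are proved in supplementary A.

**Lemma 1.** *Let $u_1,\dots,u_m$ be entire functions of $t$, and put $a_l=\Phi(u_l)$ and $e_l=\varphi(u_l)$. Suppose that $u_l\in\mathbb C[t,a_1,\dots,a_{l-1}]$ for each $l$, and that no nontrivial integer combination of $u_1^2,\dots,u_m^2$ is constant. Then $t,e_1,a_1,\dots,e_m,a_m$ are algebraically independent over $\mathbb C$.*

**Lemma 2.** *A nonzero polynomial in $(\Theta,s_1,\dots,s_N)$, evaluated at the true samples, is nonzero for a.e. $(\Theta,X)$.*

**Lemma 3.** *Suppose that $\Theta$ has no zero entry and no true pre-activation vanishes at $x$. If $\langle J(\Theta,x,a,e),\delta\rangle=0$ for all $(a,e)$, then $\delta v=0$, $\delta b_0=0$, $\delta W_{qp}=0$ for every hidden $q$, and*
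$$
\sum_{q\in\mathbb A_p\text{ an input}}\delta W_{qp}x_q+\gamma\,\delta b_p=0\qquad\text{for all }p. \tag{7}
$$
*For a.e. $\Theta$, the formal gradients span $\mathbb R^P$, and so do the true gradients $J(x;\Theta)$, $x\in\mathbb R^n$.*

## 4 Local Determination by the Gram Matrix

The NTK never depends on the output bias. Once there are enough samples, it detects every other direction.

**Theorem 4.** *Let $N\ge N_\star+3$. For a.e. $(\Theta,X)$, the derivative of $\Theta\mapsto[K(x_i,x_j;\Theta)]_{i<j}$ has rank $P-1$, and its kernel is the $b_0$ axis.*

The proof is in supplementary B. The idea is to send sample $k$ to infinity so that only a chosen set $S_k$ of neurons has nonzero curvature. The $k-1$ Gram entries linking this sample to its predecessors then reveal one linear measurement of each neuron in $S_k$, provided $|S_k|\le k-1$. A flow argument chooses the sets so that only $O(N)$ of the $\binom N2$ entries are wasted when $N_\star=\sqrt{2P}$ and $N$ is at the threshold.

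## 5 Global Determination by the First-Order State

**Definition.** A *symmetry* is an affine isometry $\psi$ of $\mathbb R^P$ such that $f(x;\psi(\Theta))=f(x;\Theta)$ for all $x$ and $\Theta$.

Relabelings of neurons that preserve the architecture are symmetries. If $\psi$ has linear part $O$, then $J(x;\psi(\Theta))=OJ(x;\Theta)$. Hence a symmetry preserves the NTK and commutes with every gradient step:
$$
\psi(\Theta^+(\alpha))=\psi(\Theta)^+(\alpha). \tag{8}
$$

**Theorem 5.** *Let $N\ge N_\star+5$. For a.e. $(\Theta,X)$, every $\Theta'\in\mathbb R^P$ with $\mathcal S_X(\Theta')=\mathcal S_X(\Theta)$ is the image of $\Theta$ under a symmetry.*

The competitor $\Theta'$ need not be generic or close to $\Theta$. In the proof (supplementary C), Theorem 4 reduces the competitors to countably many analytic branches. Two spare inputs remove each branch that changes $f$ or $K$ anywhere. A branch that preserves both must be an isometry.

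### 5.1 Implication: a Representor Theory Without Weights

**Corollary 6.** *Let $N\ge N_\star+5$. There are maps $\mathcal R_X$ and $\mathcal T_X$, depending only on $X$ and the architecture, such that for a.e. $(\Theta,X)$,*
$$
\Delta f(x;\alpha)=\mathcal R_X\big(\mathcal S_X(\Theta),\alpha,x\big),\qquad
\mathcal S_X\big(\Theta^+(\alpha)\big)=\mathcal T_X\big(\mathcal S_X(\Theta),\alpha\big)
$$
*for all $\alpha\in\mathbb R^N$ and $x\in\mathbb R^n$.*

Indeed, by (8) both left-hand sides are invariant under symmetries, so Theorem 5 makes them functions of the state.

Thus every interaction term in (3), and the change in the kernel caused by the step, is fixed by first-order data. Iterating (8), the initial state fixes the network function throughout training. This holds for any differentiable loss, any learning rates and any sequence of minibatches.

### 5.2 Application: an Autonomous Recursion for the Gram Matrix

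**Corollary 7.** *Let $N\ge N_\star+5$, fix labels $Y\in\mathbb R^N$, and run gradient descent with learning rate $\eta$ on $\frac12\|f(X;\Theta)-Y\|^2$. For all but finitely many $\eta$, and a.e. $(\Theta_0,X)$, the states $\mathcal S_t=(f_t,K_t)$ satisfy*
$$
\mathcal S_{t+1}=\mathcal T_X\big(\mathcal S_t,\ \eta(f_t-Y)\big)\qquad\text{for all }t\ge0 .
$$

The only additional point is that the iterates remain generic (supplementary C.1). No higher kernel has to be carried from one step to the next.

## 6 Irreducible Higher-Order Terms

Let $n_p$ be the number of input coordinates in $\mathbb A_p$, and put
$$
P_N=P-\sum_p[n_p+1-N]_+ .
$$
This discounts the directions of input weights and biases that $N$ samples cannot see. For $N>n$ we have $P_N=P$.

**Theorem 8.** *Let $N\ge2$ and $N(N+3)/2<P_N$. For a.e. $(\Theta,X)$ there is an analytic curve $\Theta_\sigma$ through $\Theta_0=\Theta$ on which $\mathcal S_X$ is constant, while*
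$$
\frac{d}{d\sigma}\Big|_{\sigma=0}f\big(X;\Theta_\sigma^+(\alpha)\big)\ne0\qquad\text{for a.e. }\alpha\in\mathbb R^N.
$$

For the squared loss this covers every $\eta>0$ and almost every label vector.

A dimension count supplies directions that preserve the state, but these might also be invisible to training. In supplementary D we apply Lemma 1 along the gradient step, and show that the full series (3) detects at least $P_N$ directions on the training set alone.

Combining the two theorems locates the threshold.

**Corollary 9.** *For both families of section 2 and a.e. $(\Theta,X)$:*

1. *If $N\ge\sqrt{2P}+5$, the first-order state determines the network function throughout training.*
2. *If $2\le N\le\sqrt{2P}-\frac32$, it does not determine the training outputs after one step, even among networks arbitrarily close to $\Theta$.*

For part 2 with $N>n$, note that $N(N+3)<(N+\frac32)^2\le2P$. If instead $N\le n$, the first layer and the output give $P_N\ge HN+H+1>N(N+3)/2$.

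This is consistent with the accuracy of the NTK in very wide networks. For $P\gg N^2$ the corrections may be small, but they cannot be inferred from the state. Below $P\approx N^2/2$ they may be large, but the state determines them.

## 7 Conclusions and Future Directions

We have determined when the higher-order terms of an exact representor theory carry information beyond the NTK. For our two families the transition is located to within seven values of $N$.

The positive results are not isolated at GELU. Let $\tau_0$ be any real-analytic activation. Theorems 4 and 5 also hold for $(1-\epsilon)\tau_0+\epsilon\tau$, for all $\epsilon$ outside a discrete set. The reason is that they need only two nonzero determinants, one for the rank and one for the spanning of gradients. Both are analytic in $\epsilon$ and nonzero at $\epsilon=1$. This does not settle $\epsilon=0$.

Our results concern exact data. We give no efficient algorithm for $\mathcal T_X$ and no bound on its conditioning. Other open cases are ReLU activations, vector outputs, shared weights, and the exact threshold when the second term of (2) dominates.

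## A Properties of the Polynomial Representation

### A.1 Proof of Lemma 1

A dot denotes $d/dt$. Order the generators as $t,e_1,a_1,e_2,a_2,\dots$. They satisfy
$$
\dot e_l=-u_l\dot u_le_l,\qquad \dot a_l=\dot u_le_l .
$$
Hence each initial segment generates a ring closed under differentiation. Let $R$ be such a ring whose generators are algebraically independent, and let $F$ be its fraction field. We first record two facts.

**Fact (i).** *If $0\ne\pi\in R$ and $\dot\pi=\kappa\pi$ with $\kappa\in R$, then $\pi$ is a constant times a monomial in the $e_l$.*

Let $\theta$ be the last generator occurring in $\pi$, and write $\pi=\sum_j\pi_j\theta^j$. Differentiation does not raise the degree in $\theta$, so $\kappa$ involves only earlier generators. Recall that any two meromorphic solutions of $\dot\rho=\kappa\rho$ are proportional.

If $\theta$ is $t$ or some $a_l$, the leading coefficient of $\pi$ is a solution. It is then proportional to $\pi$, which is impossible. If $\theta=e_l$, every term $\pi_j\theta^j$ is a solution, so only one term is nonzero. Its coefficient divides its own derivative, and we conclude by induction on the position of $\theta$.

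**Fact (ii).** *Let $\rho\in F$ satisfy $\dot\rho=\kappa\rho+\kappa_0$ with $\kappa,\kappa_0\in R$. Then its denominator is a monomial in the $e_l$. If $\kappa_0=0$, then $\rho$ is a constant times a Laurent monomial in the $e_l$.*

Write $\rho=\pi_1/\pi_2$ in lowest terms. Then
$$
\dot\pi_1\pi_2-\pi_1\dot\pi_2=\kappa\pi_1\pi_2+\kappa_0\pi_2^2 .
$$
So $\pi_2$ divides $\dot\pi_2$. If $\kappa_0=0$, then also $\pi_1$ divides $\dot\pi_1$. Now apply (i).

We prove the lemma by induction on $m$. Let $R$ be generated by $t,e_1,\dots,a_{m-1}$, and write $u,e,a$ for $u_m,e_m,a_m$.

**The exponential.** Suppose $e$ is algebraic over $F$, of degree $j$. Differentiating its monic minimal polynomial shows that the constant coefficient $\rho\ne0$ satisfies $\dot\rho=-ju\dot u\rho$. So $e^j$ is proportional to $\rho$, which by (ii) is proportional to a Laurent monomial in $e_1,\dots,e_{m-1}$. Then $ju^2-\sum_{l<m}j_lu_l^2$ is constant for some integers $j_l$, contrary to hypothesis. Thus $e$ is transcendental over $F$.

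**The integral.** Suppose $a$ is algebraic over $F(e)$, with minimal relation $a^j+\rho_0a^{j-1}+\dots=0$. Differentiating gives $\dot\rho_0=-j\dot a$, so $a\in F(e)$.

Apply (ii) to the ring $R[e]$ and the equation $\dot a=\dot ue$. It shows that $a$ is a polynomial in the generators and the inverses of $e_1,\dots,e_m$. The coefficient $\rho$ of $e^1$ in this expression satisfies
$$
\dot\rho=\dot u\,(u\rho+1). \tag{9}
$$
By hypothesis $u$ is nonconstant, so $\dot u\ne0$ and $\rho\neq0$. Let $\theta$ be the last generator occurring in $u$. It is $t$ or some $a_l$.

Suppose $\rho$ involves a generator later than $\theta$, and expand $\rho$ in the last such generator. If that generator is an $a_l$, take the leading coefficient. If it is an $e_l$, take any nonzero term with nonzero exponent. In both cases (9) yields a nonzero $\rho_1\in F$ with $\dot\rho_1=u\dot u\rho_1$. Then $\rho_1e$ is constant, so $e\in F$, which we have excluded.

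Hence $\rho$ is a polynomial in $\theta$ whose coefficients involve only earlier generators. The left side of (9) has degree at most $\deg_\theta\rho$. The right side has degree at least $\deg_\theta\rho+1$. This contradiction completes the induction. ∎

### A.2 Proof of Lemma 2

We show by induction on $p$ that the coordinates of $(\Theta,X)$, together with the true values $a_{iq},e_{iq}$ for $q\le p$, are algebraically independent functions of $(\Theta,X)$. The case $p=M$ gives the lemma, by analyticity.

Write $u_{ip}=\gamma b_p+\zeta_i$. Neither $\zeta_i$ nor any variable of an earlier neuron depends on $b_p$.

Let $0\ne m\in\mathbb Z^N$ and $q\in\mathbb A_p$. The coefficient of $W_{qp}$ in $\sum_im_i\zeta_i$ is $\sum_im_iy_{iq}$. This is a nonzero formal polynomial, because $y_{iq}$ is $x_{iq}$ or $a_{iq}u_{iq}$. By the induction hypothesis, for a.e. value of the coordinates other than $b_p$ we have $\sum_im_i\zeta_i\neq0$ for all such $m$.

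At these values $\sum_im_i(\gamma t+\zeta_i)^2$ is nonconstant for every $m\ne0$. So Lemma 1 applies with $t=b_p$.

Now view any algebraic relation as a polynomial in $b_p$ and the $a_{ip},e_{ip}$. By Lemma 1 its coefficients vanish a.e. By the induction hypothesis they are zero polynomials. ∎

### A.3 Proof of Lemma 3

By (4), the map $(a,e)\mapsto(y,y')$ has a triangular Jacobian with diagonal entries $u_p$. It is therefore a local diffeomorphism at the true sample. So the second line of (5) vanishes identically when the hidden $y_p$ and $y'_p$ are treated as independent variables.

The polynomial $g_p$ involves only $y'_p,\dots,y'_M$. We claim that $1,g_M,\dots,g_1$ are linearly independent. Assume this for $1,g_M,\dots,g_{p+1}$. By Assumption 2, $\beta_p$ is a nontrivial combination of these, so $\beta_p\ne0$. Hence $g_p$ involves $y'_p$, whereas $1,g_M,\dots,g_{p+1}$ do not. This proves the claim.

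Each bracket in the second line of (5) therefore vanishes identically in $y$. This is the first assertion.

For a.e. $\Theta$ the hypothesis holds on an open set of $x$, and (7) on that set forces $\delta=0$. So the formal gradients span. The determinant of $P$ formal gradients is thus a nonzero polynomial, and Lemma 2 shows that the true gradients span. ∎

## B Proof of Local Determination (Theorem 4)

For formal samples $s_i,s_j$, define
$$
A_{ij}[\delta]=Q_i[\delta,J_j]+Q_j[\delta,J_i].
$$
At true samples this is the derivative of $K(x_i,x_j;\Theta)$ in the direction $\delta$.

Fix $\Theta$ outside a null set, so that it has no zero entry, the formal gradients span, and the choices in B.1 can be made. For a subspace $U\subset\mathbb R^P$, let
$$
\nu_k(U)=\min_{s_1,\dots,s_k}\dim\{\delta\in U:\ A_{ij}[\delta]=0\text{ for all }i<j\le k\},
$$
where the minimum is over formal samples. It is attained on a nonempty Zariski-open set.

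Let $V=\{\delta:\delta b_0=0\}$. It suffices to prove $\nu_N(V)=0$. Some $(P-1)\times(P-1)$ minor of the forms $A_{ij}$ is then a nonzero polynomial, and Lemma 2 gives the theorem.

### B.1 Degenerate Samples

Given $(z,a)\in\mathbb R^n\times\mathbb R^M$, let $\bar u_p$ and $\bar y_q$ be the values of (1) at input $z$, with zero biases and $\bar y_p=a_p\bar u_p$. Let $\bar\beta_p$ be $\beta_p$ evaluated at $y'=a$. Call $(z,a)$ *regular* if all these numbers are nonzero.

Each of them is a nonzero polynomial in $(\Theta,z,a)$. For $\bar u_p$ this follows by induction, since the coefficient of $W_{qp}$ is $\bar y_q$. For $\bar\beta_p$ it was shown in A.3.

At a regular point, $(z,a)\mapsto\bar y$ is a local diffeomorphism. We may therefore fix regular pairs $(z_k,a_k)$, $k\le N$, such that
$$
\text{for each }p,\text{ any }d_p\text{ of the vectors }(\bar y_{kq})_{q\in\mathbb A_p}\text{ are linearly independent.}\tag{10}
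$$

To a pair $(z,a)$ we associate the linear forms
$$
\ell_p[\delta]=\sum_{q\in\mathbb A_p}\delta W_{qp}\bar y_q+\sum_{q<p}(W_{qp}a_q+c_{qp})\ell_q[\delta],\qquad
\mu_p[\delta]=\gamma\,\delta b_p+\sum_{q<p}(W_{qp}a_q+c_{qp})\mu_q[\delta].
$$
For a regular pair, $\ell_1,\dots,\ell_M$ are linearly independent. Indeed, $\ell_p$ involves the weights into $p$, and the earlier forms do not.

**Lemma 10.** *Let $(z,a)$ be regular, and let $S$ be a set of at most $k-1$ neurons. Then*
$$
\nu_k(U)\le\nu_{k-1}\Big(U\cap\bigcap_{p\in S}\ker\ell_p\Big).
$$
*If $\delta W=0$ on $U$, the same holds with $\mu_p$ in place of $\ell_p$.*

*Proof.* Choose $s_1,\dots,s_{k-1}$ so that they attain the minimum on the right, and so that the matrix $(\ell_p[J_j])_{j<k,\,p\in S}$ has rank $|S|$. The second condition can be met because the $\ell_p$ are independent and the formal gradients span. Both conditions are Zariski-open, so they can be met together. Let $U'$ be the common kernel in $U$ of the $A_{ij}$ with $i<j<k$.

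Take $s_k=(\lambda z,\ a,\ \lambda^{-3/2}\mathbf 1_S)$ and let $\lambda\to\infty$. For this sample, (4) gives
$$
u_p=\lambda\bar u_p+O(1),\qquad y_q=\lambda\bar y_q+O(1),\qquad y'_p\to a_p,\qquad \lambda^{-1/2}y''_p\to-\bar u_p^2\,\mathbf 1_{p\in S}.
$$
Consequently $\beta_p\to\bar\beta_p$, the $g_p$ stay bounded, $J_k=O(\lambda)$, and $\lambda^{-1}u_p[\delta]\to\ell_p[\delta]$. If $\delta W=0$, then $u_p[\delta]\to\mu_p[\delta]$.

The term $Q_j[\delta,J_k]$ is $O(\lambda)$. So is the second sum of (6) in $Q_k[\delta,J_j]$. The first sum of (6) therefore gives
$$
\lambda^{-5/2}A_{jk}[\delta]\ \to\ -\sum_{p\in S}\bar\beta_p\bar u_p^2\,\ell_p[J_j]\,\ell_p[\delta]. \tag{11}
$$
When $\delta W=0$, it gives
$$
\lambda^{-3/2}A_{jk}[\delta]\ \to\ -\sum_{p\in S}\bar\beta_p\bar u_p^2\,\ell_p[J_j]\,\mu_p[\delta]. \tag{12}
$$

Regard (11), for $j<k$, as a convergent family of linear maps $U'\to\mathbb R^{k-1}$. By regularity and the rank condition, the limit has kernel $U'\cap\bigcap_{p\in S}\ker\ell_p$. Rank is lower semicontinuous, so for large $\lambda$ the kernel has at most this dimension. This proves the first claim. The second follows from (12) in the same way. ∎

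### B.2 Assigning Neurons to Samples

Let $k_0$ be the least positive integer with $\binom{k_0}2\ge h$. Let $k_1$ be the least with $\binom{k_1}2\ge\binom{k_0}2+M$. Minimality and $k_0<k_1$ give
$$
\binom{k_1}2\le M+h+k_0+k_1-4\le M+h+2k_1-5 .
$$
It follows that $(k_1-\frac52)^2\le2(M+h)\le(N_\star-d)^2$, and hence
$$
\binom{k_1}2\le M+h+2(N_\star-d).
$$

By (2), $N_\star^2\ge2P$ and $N_\star(N_\star-2d)\ge2(M+h)$. Since $N\ge N_\star+3$,
$$
\binom N2\ge P+\tfrac52N_\star,\qquad
\binom N2-(N-1)d=\tfrac12(N-1)(N-2d)\ge M+h+\tfrac52N_\star-2d .
$$
Therefore
$$
C_\star:=\binom N2-\binom{k_1}2\ \ge\ \max\{P_W,\ (N-1)d\}. \tag{13}
$$

We use Gale's theorem [18] in the following form. Given integer capacities $\kappa_k$, there are sets $S_k$ with $|S_k|\le\kappa_k$, each $p$ lying in exactly $d_p$ of them, if and only if
$$
\sum_{p\in T}d_p\le\sum_k\min\{\kappa_k,|T|\}\qquad\text{for every set }T\text{ of neurons}.
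$$
Take $\kappa_k=k-1$ for $k_1<k\le N$. The right side is concave in $|T|$, vanishes at $0$, and equals $C_\star$ for $|T|\ge N-1$. By (13) it is at least
$$
C_\star\min\Big\{1,\frac{|T|}{N-1}\Big\}\ge\min\{P_W,\ d|T|\}\ge\sum_{p\in T}d_p .
$$
So the sets $S_k$, $k_1<k\le N$, exist.

For $k_0<k\le k_1$ the capacities $k-1$ sum to at least $M$. For these $k$ we choose sets $S_k$, with $|S_k|\le k-1$, that cover all neurons.

### B.3 Elimination of the Parameters

**Edge case (weights).** Apply Lemma 10 for $k=N,\dots,k_1+1$, using $(z_k,a_k)$, $S_k$ and the forms $\ell_p$. This bounds $\nu_N(V)$ by $\nu_{k_1}(V_1)$, where $V_1\subset V$ is cut out by the chosen forms.

We claim that $\delta W=0$ on $V_1$. Suppose $\delta W$ vanishes on all edges into neurons before $p$. Then each $k$ with $p\in S_k$ gives $\sum_q\delta W_{qp}\bar y_{kq}=0$. There are $d_p$ such $k$, so (10) forces $\delta W_{qp}=0$ for all $q$. The claim follows by induction on $p$.

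**Node case (biases).** Apply Lemma 10 with the forms $\mu_p$ for $k=k_1,\dots,k_0+1$. Every neuron occurs in some $S_k$, so the same induction gives $\delta b_p=0$ for all $p$. Thus $\nu_N(V)\le\nu_{k_0}(V_0)$, where $V_0$ consists of the directions that change only $v$.

**Base case (output weights).** For $\delta\in V_0$ we have $u_p[\delta]=0$ for all $p$. Identify the form $u_p[\cdot]$ at sample $i$ with a vector $\nabla u_{ip}$. Then (5) and (6) give
$$
A_{ij}[\delta]=\sum_{p,r\in\mathbb O}(\delta v_p\,v_r+v_p\,\delta v_r)\,y'_{ip}y'_{jr}\,\langle\nabla u_{ip},\nabla u_{jr}\rangle .
$$

Assign a different pair $E_p\subset\{1,\dots,k_0\}$ to each $p\in\mathbb O$. Take $x_i=0$ and $e_i=0$. Put $a_{ip}=\epsilon$ if $p\in\mathbb O$ and $i\in E_p$, and $a_{ip}=0$ otherwise.

As $\epsilon\to0$, $\nabla u_{ip}$ tends to the vector $\mu_p^0$ given by $\mu_p$ with $a=0$. This vector is nonzero. It is supported on the biases of the neurons that reach $p$ along skip edges. By Assumption 3 these supports are disjoint for different $p\in\mathbb O$. For $\{i,j\}=E_p$ we therefore have
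$$
\epsilon^{-2}A_{ij}[\delta]\to2v_p\|\mu_p^0\|^2\,\delta v_p .
$$
The limiting forms have trivial common kernel on $V_0$, so the same is true for small $\epsilon\neq0$. Hence $\nu_{k_0}(V_0)=0$, and so $\nu_N(V)=0$. ∎

## C Proof of Global Determination (Theorem 5)

Write $X=(X_0,x,x')$, where $X_0$ has $N-2\ge N_\star+3$ points, and let $F=\mathcal S_{X_0}$. We have $\partial f/\partial b_0=\gamma\neq0$. So by Theorem 4, for a.e. $X_0$ the derivative of $F$ is injective outside a closed null set $Z\subset\mathbb R^P$. Fix such an $X_0$.

**Countably many branches.** Cover $\mathbb R^P\setminus Z$ by countably many open sets $\Omega_l$ with the following property. For some coordinate projection $\pi_l$ onto $\mathbb R^P$, the map $\pi_lF$ is an analytic diffeomorphism from $\Omega_l$ onto an open set.

The set $\pi_lF(Z)$ is null, being the image of a null set under a smooth map of $\mathbb R^P$ to itself. Hence $\Omega_l\cap F^{-1}(F(Z))$ is null for each $l$.

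So for a.e. $\Theta$, every $\Theta'$ with $F(\Theta')=F(\Theta)$ lies in some $\Omega_l$, and
$$
\Theta'=(\pi_lF|_{\Omega_l})^{-1}\big(\pi_lF(\Theta)\big).
$$
The right side is analytic on an open set of $\Theta$. Splitting these sets into connected components, we obtain countably many analytic maps $\psi:\Omega\to\mathbb R^P$ that account for all competitors.

**The two spare inputs.** For each such $\psi$, consider on $\Omega\times\mathbb R^{2n}$ the equations
$$
f(x;\psi(\Theta))=f(x;\Theta),\qquad K(x,x';\psi(\Theta))=K(x,x';\Theta). \tag{14}
$$
By analyticity, either they hold identically or their common solution set is null. After discarding countably many null sets, only branches of the first kind can match the full state $\mathcal S_X$.

**Rigidity.** Suppose (14) holds identically, and let $O$ be the derivative of $\psi$ at $\Theta$. Differentiating the first equation gives $J(x;\Theta)=O^\top J(x;\psi(\Theta))$. The second equation becomes
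$$
J(x;\psi(\Theta))^\top\,(OO^\top-I)\,J(x';\psi(\Theta))=0\qquad\text{for all }x,x'.
$$
For a.e. $\Theta$ the vectors $J(x;\Theta)$ span $\mathbb R^P$, by Lemma 3. Then so do the vectors $J(x;\psi(\Theta))$. Thus $O$ is orthogonal a.e., and by continuity everywhere on $\Omega$.

Differentiating $\langle\partial_j\psi,\partial_k\psi\rangle=\mathbf 1_{j=k}$ shows that $\langle\partial_i\partial_j\psi,\partial_k\psi\rangle$ is antisymmetric in $j,k$. It is also symmetric in $i,j$, so it vanishes. (This is the classical rigidity of local Euclidean isometries.) Hence $\psi$ is the restriction of an affine isometry. By analyticity, the first equation of (14) extends to all $\Theta\in\mathbb R^P$. So $\psi$ is a symmetry.

**Measurability.** We have shown that, for a.e. $X_0$, the exceptional $(\Theta,x,x')$ form a null set. The pairs $(\Theta,\Theta')$ related by a symmetry form a closed set, because a bounded sequence of symmetries has a subsequence converging to a symmetry. The full exceptional set is therefore the projection of a locally closed set, and so it is $\sigma$-compact. Fubini's theorem shows that it is null. ∎

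### C.1 Proof of Corollary 7

Let $L$ be the squared loss. The map $(\Theta,X)\mapsto(\Theta-\eta\nabla L,X)$ is analytic, with Jacobian determinant $\det(I-\eta\nabla^2L)$. At any one point, this determinant vanishes for only finitely many $\eta$.

For every other $\eta$, the map is a local diffeomorphism outside a null set, so preimages of null sets are null. Hence for a.e. $(\Theta_0,X)$ no iterate enters the exceptional set of Theorem 5, and Corollary 6 applies at every step. ∎

## D Proof of the Converse (Theorem 8)

Let $\mathcal N$ be the space of directions $\delta$ in which $\Theta\mapsto f(x_i;\Theta^+(\alpha))$ has zero derivative, for all $i$ and all $\alpha$. We first show that, for a.e. $(\Theta,X)$,
$$
\dim\mathcal N\le P-P_N. \tag{15}
$$

Fix $i$ and choose $j\ne i$. Along the line $\Theta+tJ_j$, the pre-activations $u_p(t)$ at $x_i$ are entire. They satisfy
$$
u_p\in\mathbb R[t,\Phi(u_1),\dots,\Phi(u_{p-1})].
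$$
For $0\ne m\in\mathbb Z^M$,
$$
\frac d{dt}\Big|_{t=0}\sum_pm_pu_p(t)^2=2\Big\langle\sum_pm_p\,u_p(0)\,\nabla u_p(x_i;\Theta),\ J(x_j;\Theta)\Big\rangle .
$$
The vectors $\nabla u_p$ are linearly independent, since they are triangular in the biases. Almost everywhere the $u_p(0)$ are nonzero, and the true gradients span. So the right side is a nonzero analytic function of $(\Theta,X)$. There are countably many $m$, so the hypotheses of Lemma 1 hold for a.e. $(\Theta,X)$.

Let $\delta\in\mathcal N$. Taking $\alpha_j=-t$ and all other entries of $\alpha$ zero gives
$$
\big\langle J(x_i;\Theta+tJ_j),\ \delta+t\,\nabla^2f(x_j;\Theta)\,\delta\big\rangle=0\qquad\text{for all }t.
$$
This is a polynomial relation among $t$, the $\Phi(u_p(t))$ and the $\varphi(u_p(t))$. By Lemma 1 it remains valid when the last two families are replaced by free variables $a,e$. Setting $t=0$ gives
$$
\langle J(\Theta,x_i,a,e),\delta\rangle=0\qquad\text{for all }(a,e).
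$$

Lemma 3 now shows that only the input weights and hidden biases can be nonzero in $\delta$. For each neuron $p$, these $n_p+1$ numbers satisfy (7) at all $N$ generic inputs. They therefore lie in a space of dimension $[n_p+1-N]_+$. Summing over $p$ proves (15).

Finally, for a.e. $(\Theta,X)$ the derivative of $\mathcal S_X$ attains its maximal rank, so this rank is locally constant. The level set of $\mathcal S_X$ through $\Theta$ is then locally an analytic manifold. Its dimension is at least
$$
P-\frac{N(N+3)}2>P-P_N\ge\dim\mathcal N .
$$
Choose an analytic curve $\Theta_\sigma$ in this manifold whose tangent at $\Theta$ is not in $\mathcal N$. The derivative of $f(X;\Theta_\sigma^+(\alpha))$ at $\sigma=0$ is then a nonzero analytic function of $\alpha$, so it is nonzero for a.e. $\alpha$. ∎
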